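\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\man}[1]{man(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Visual Causal Feature Learning Without Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a visual cause can be recovered from observational data alone, under hidden confounding of unrestricted complexity, because it is a macro-variable. We consider images with independent pixel noise, and a binary cause whose effect has the same sign in every hidden state. Our Causal Edge Theorem states that, for most noise levels, the maximizer of an explicit observational score agrees with the cause wherever pixel-level randomness can still change the cause. The error bound tends to zero with the influence of individual pixels. It does not otherwise depend on the image size or on the complexity of the confounder. Counter-examples show that the conditions on influence, overlap, sign and noise level are all needed. Under additive confounding we also recover the interventional probabilities of a cause with many values. Finally, we give learning algorithms whose sample complexity is linear in the complexity of the class of candidate features.
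\end{abstract}

\section{INTRODUCTION}
An image can predict a behavior in two ways. It can contain a feature that causes the behavior, or it can carry evidence about a hidden variable that does. \citet{Chalupka2015} formalized the first kind of feature as the \emph{visual cause}, a macro-variable built from pixels, and asked how little experimentation is needed to find it. Their Causal Coarsening Theorem leads to a procedure with one experiment for each value of the predictive probability $P(T\mid I)$. Some experiments seem unavoidable, since an association between two variables can always be attributed to an unobserved common cause.

That argument overlooks what is special about a macro-variable. Suppose the pixels are slightly noisy. Evidence about a hidden variable must pass through this noise, so it accumulates gradually as the image changes. A cause is read off the noisy image itself, so it switches abruptly. If the cause is a single pixel, the two cases cannot be told apart. If it is an aggregate of many pixels, they can. This article makes three contributions:
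\begin{itemize}
\item We prove the Causal Edge Theorem, which identifies a binary visual cause from a single observational distribution, up to an error that vanishes with the influence of single pixels. The hidden variables and their effect on the image are arbitrary. No instrument, proxy, second environment or list of candidate features is used.
\item We show that the conditions of the theorem are needed. We also extend it, under additive confounding, to many-valued causes and to the sizes of their effects.
\item We give finite-sample algorithms. The first is empirical risk minimization on pairs consisting of an image and a slightly inpainted copy.
\end{itemize}
Nothing below uses the spatial layout of the pixels, so the results apply to any collection of noisy binary micro-variables.

\subsection{PREVIOUS WORK}
Causal feature learning was extended to high-dimensional effects by \citet{Chalupka2016}, surveyed by \citet{Chalupka2017}, and adapted to continuous outcomes by \citet{Huang2025}. In this line of work, observation proposes a partition of the micro-states and experiments decide which of its distinctions are causal. \citet{Wibisono2026} search for the most influential binary feature of an unstructured treatment while adjusting for observed covariates. \citet{Wang2019} and \citet{Wang2024} allow a hidden common cause of many treatments or pixels, but need it to be recoverable from them. \citet{DAmour2019} shows that conditional independence of the treatments does not by itself give identification. We allow confounders that cannot be recovered, and place the structural assumption on the cause instead.

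The closest idea is the regression discontinuity design. \citet{Lee2008} observed that noise in a running variable makes confounding continuous, so that a jump at a cutoff is causal. \citet{Eckles2020} base inference directly on such noise, for a known cutoff and a known noise distribution. \citet{Porter2015} estimate an unknown cutoff, and \citet{Herlands2018} search for discontinuities in an observed treatment. In our problem the treatment is an unknown Boolean function on a finite space. Continuity has no meaning there, and a replacement must hold uniformly in the dimension.

We build that replacement from two known ideas. The first is that a posterior mean is stable at most noise levels, as in the pinning argument of \citet{Montanari2008}. The second is that Boolean functions with small influences have large boundaries \citep{Kahn1988,Bourgain2002,Eldan2022}. \citet{Kudekar2017} combined related tools to prove that certain codes achieve capacity. To our knowledge they have not been used for causal identification.

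\subsection{STEPS AND RAMPS: AN EXAMPLE}
Let a scene consist of two halves of $m$ black or white pixels, with $m$ large and odd. A hidden fair coin $H_1$ decides whether the right half is mostly black. Subject to this, the scene is uniformly random. The image $I$ is the scene with each pixel flipped with a small probability. Let $C(I)=1$ if the left half of the image is mostly black, and let
\[
P(T=1\mid I,H_1)=0.1+0.2\,C(I)+0.6\,H_1 .
\]
The majority on the left is the cause. The majority on the right is a spurious correlate, and it is the better predictor. The predictive probability
\[
P(T=1\mid I)=0.1+0.2\,C(I)+0.6\,P(H_1=1\mid I)
\]
takes more than $m$ values, so one experiment per observational class is expensive.

However, the two terms have different shapes. The causal term is a step in the number of black pixels on the left. The spurious term is a ramp, of width proportional to $\sqrt m$, in the number on the right. If we redraw a small fraction $\rho$ of the pixels, the mean squared change is of order $\sqrt\rho$ for the step and of order $\rho$ for the ramp. For small $\rho$ the step dominates. We will show that this separation holds for every confounder, at most noise levels.

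\section{A THEORY OF CAUSAL EDGES}

\subsection{GENERATIVE MODELS WITH PIXEL NOISE}
Let $\mathcal I=\{0,1\}^n$. The hidden state $H$ has an arbitrary distribution on an arbitrary space, and it determines a \emph{scene} $X\in\mathcal I$. The image $I$ is obtained by flipping each pixel of $X$ with probability $\eta\in(0,1/2)$, independently of $H$ and of the other pixels. The perceiver and the analyst see the same image. The behavior $T\in\{0,1\}$ satisfies
\begin{equation}\label{eq:model}
P(T=1\mid I,H)=\alpha_{C(I)}(H),\qquad \alpha_1(H)-\alpha_0(H)\ge\Delta>0,
\end{equation}
for an unknown $C\colon\mathcal I\to\{0,1\}$ and unknown functions $\alpha_0,\alpha_1$ with values in $[0,1]$.

Thus the image acts on $T$ only through $C$. The size of the effect may vary with $H$, but its sign may not. This is a quantitative form of contextual unanimity \citep{Eells1991}. A manipulation sets the image and leaves $H$ alone, so
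\[
P(T=1\mid\man{I=i})=\E\,\alpha_{C(i)}(H).
\]
Hence $C$ is the visual cause in the sense of \citet{Chalupka2015}. The predictive probability is instead
\[
o(i):=P(T=1\mid I=i)=g_{C(i)}(i),\qquad g_k(i):=\E[\alpha_k(H)\mid I=i].
\]
All spurious correlation is carried by $g_0$ and $g_1$.

\subsection{CAUSES AS MACRO-VARIABLES}
We need to say how little single pixels matter, and in which circumstances the cause could have taken either value.

\begin{definition}[Context]
A \emph{context} is a random variable $W$ given which the pixels of $I$ are independent and each takes each of its two values with probability at least $\eta$.
\end{definition}

The scene $X$ is always a context, so this definition does not restrict the distribution of scenes. Any function of $H$ given which the pixels of the scene are independent is also a context. In our example $W$ can be constant. Contexts are never observed and appear only in the analysis.

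\begin{definition}[Granularity]
Pixel $j$ is \emph{pivotal} at an image if flipping it changes $C$. Let $\mu$ be the distribution of $I$ given a value of a context. Let $\delta$ be the largest $\mu$-probability with which a given pixel is pivotal. Let $\delta^*$ be the maximum, over pixels $j$ and images $x$, of the probability that $j$ is pivotal after we draw $a$ uniformly from $[0,1]$ and redraw each pixel of $x$ from $\mu$ with probability $a$. The \emph{granularity} of $C$ under $\mu$ is
\[
\min\Big\{\delta^*,\ \frac{1}{\eta\log(1/\delta)}\Big\}.
\]
\end{definition}

The second term shows that, at a fixed noise level, the granularity tends to zero whenever the pixel influences do. The first term gives better rates for familiar features. Suppose $C$ thresholds a sum of $m$ pixels with weights $\pm1$. After redrawing, each summand has variance at least $a\eta/2$, so the Berry--Esseen theorem gives $\delta^*=O(1/\sqrt{\eta m})$. Any function of $k$ such thresholds has $\delta^*=O(k/\sqrt{\eta m})$.

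\begin{definition}[Ambiguous Context]
A value of $W$ is \emph{$(\kappa,\gamma)$-ambiguous} if, given that value, every value of $C(I)$ has probability at least $\kappa$ and $C$ has granularity at most $\gamma$.
\end{definition}

The condition on $\kappa$ is the overlap condition of causal inference, applied to the macro-variable.

\subsection{THE CAUSAL EDGE THEOREM}
\begin{definition}[Inpainted Copy, Edge Score]
Fix $\rho\in(0,1/2]$. Put each pixel in a set $S$ independently with probability $\rho$, and let $O=(S,I_{S^c})$ be the masked image. The \emph{inpainted copy} $I'$ is a fresh draw from the distribution of $I$ given $O$. For a function $f$ on $\mathcal I$ write $Df=f(I)-f(I')$. The \emph{edge score} of a feature $c\colon\mathcal I\to\{0,1\}$ is
\[
J(c)=\E\Big[\,2T\cdot Dc-\tfrac{\Delta}{2}\,|Dc|\,\Big].
\]
\end{definition}

The copy $I'$ is never shown to the perceiver. The score depends only on the observational distribution $P(I,T)$, on $\rho$, and on the lower bound $\Delta$. In particular, $\eta$ need not be known.

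We measure the roughness of the spurious correlation by
\[
R=\E(Dg_0)^2+\E(Dg_1)^2 .
\]
Given $\theta\in(0,1/2)$, we call the noise level \emph{exceptional} if $R>\rho/\theta$. This property does not involve $C$.

\begin{theorem}[Causal Edge]\label{thm:edge}
For every distribution of $(X,\alpha_0(H),\alpha_1(H))$, the exceptional noise levels form a set of Lebesgue measure at most $\theta$. At every other noise level, the following holds for every cause $C$, every context $W$ and all $\kappa,\gamma>0$. If $J(c)\ge J(C)$, and in particular if $c$ maximizes $J$ over all binary features, then
\[
P\big(c(I)\ne C(I)\text{ and $W$ is $(\kappa,\gamma)$-ambiguous}\big)\ \le\ \frac{100\,(\sqrt\rho+\gamma)}{\kappa\,\theta\,\Delta^2}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:edge}, has three steps. First, noise can destroy only a bounded amount of information about $\alpha_k(H)$, so $R$ is of order $\rho$ at most noise levels. Second, if $c$ scores as well as $C$, then $C-c$ changes under inpainting with probability $O(R/\Delta^2)$. Third, a set that stable is almost uncorrelated with any macro-variable. It therefore cannot occupy a sizeable part of one causal class while avoiding the other.

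Suppose that almost all contexts are ambiguous, and take $\rho=\gamma^2$ and $\theta=\sqrt\gamma$. Then the cause is identified up to probability $200\sqrt\gamma/(\kappa\Delta^2)$, outside a set of noise levels of measure $\sqrt\gamma$. Both quantities vanish with the granularity, uniformly over all confounders. For a majority of $m$ pixels, with $\eta$ and $\theta$ held fixed, the error is $O(m^{-1/2})$.

Each of the four conditions behind this conclusion is needed.

\begin{theorem}[Limits of Observation]\label{thm:limits}
Fix $\eta\in(0,1/4]$, $\rho$ and $\theta$, and let $\Delta=1/8$ and $\kappa=1/5$. Consider these conditions on a sequence of models with contexts:
\begin{enumerate}
\item[(a)] the granularity tends to zero in probability;
\item[(b)] with probability tending to one, both values of the cause have conditional probability at least $\kappa$;
\item[(c)] $\alpha_1-\alpha_0\ge\Delta$, and not merely $|\alpha_1-\alpha_0|\ge\Delta$;
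\item[(d)] the noise level is eventually not exceptional.
\end{enumerate}
For any three of them there are two sequences of models that satisfy all three, whose observational distributions have total variation distance tending to zero, and whose causes disagree with probability tending to $1/2$ or $1/3$.
\end{theorem}

Appendix~\ref{app:examples} gives the constructions. In the one that violates (d), the scenes are the words of an error-correcting code at capacity. Evidence about the hidden state then switches on abruptly and imitates a cause.

\subsection{CAUSES WITH MANY VALUES}
When the confounder does not interact with the cause, observation also determines the effect sizes. Replace Eq.~\eqref{eq:model} by
\[
P(T=1\mid I,H)=\psi(I)+b(H),\qquad \E\,b(H)=0,
\]
so that $\psi(i)=P(T=1\mid\man{I=i})$. Assume that $\psi$ takes $L$ values, any two of which differ by at least $\Delta$. Granularity and ambiguity are defined as before, with $\psi$ in place of $C$.

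\begin{theorem}[Effect Identification]\label{thm:effect}
Let $\hat\psi$ minimize $\E(Do-D\phi)^2$ among the functions $\phi\colon\mathcal I\to[0,1]$ that take at most $L$ values and satisfy $\E\phi(I)=P(T=1)$. There is a set of noise levels of measure at most $\theta$, not depending on $\psi$, outside which the following holds. If some context is almost surely $(\kappa,\gamma)$-ambiguous, then
\[
\E\,|\hat\psi(I)-\psi(I)|\ \le\ \frac{60L^2}{\kappa\Delta}\sqrt{\frac{\sqrt\rho+\gamma}{\theta}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:effect}. Clustering the values of $P(T\mid I)$ mixes causes with correlates. The theorem says that fitting the \emph{changes} of $P(T\mid I)$ under inpainting separates them.

\section{INFERENCE ALGORITHMS}
Suppose that we have $N$ independent observations $(I_k,T_k)$ from model~\eqref{eq:model}, and a class $\mathcal C$ of binary features that contains $C$.

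\medskip
\noindent\textbf{Algorithm 1: Edge Score Maximization.}
\begin{enumerate}
\item For each $k$, mask each pixel of $I_k$ with probability $\rho$ and inpaint it to obtain $I_k'$.
\item Return a feature $\hat c\in\mathcal C$ that maximizes
\[
\sum_{k=1}^N\Big(2T_k\big(c(I_k)-c(I_k')\big)-\tfrac\Delta2\,\big|c(I_k)-c(I_k')\big|\Big).
\]
\end{enumerate}

The first step requires a conditional sampler for the distribution of images. Such a sampler involves no behavioral data, but it is a substantial resource. We can do without it if the noise level fluctuates from image to image, and then no exceptional set remains either. Say that the noise is \emph{fluctuating} if each image has its own unobserved $\eta$, drawn independently of $H$ and uniformly from a known interval $[\eta_0,\eta_0+\theta]\subset(0,1/2)$. Contexts and granularity are then defined with $\eta_0$ in place of $\eta$. For instance, $(X,\eta)$ is a context.

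\begin{theorem}[Learning Without Experiments]\label{thm:learn}
Fix $\kappa,\gamma$, let $\beta\in(0,1/2)$, and put $N_0=(\theta\Delta/\rho)^2$.
\begin{enumerate}
\item At a non-exceptional noise level, run Algorithm~1 with $O(N_0(d+\log(1/\beta)))$ observations, where $d$ is the VC dimension of $\mathcal C$.
\item Under fluctuating noise, there is an algorithm that uses $O(N_0\log(|\mathcal C|/\beta))$ observations and has no other access to the distribution of images.
\end{enumerate}
In both cases, with probability at least $1-\beta$, the output satisfies, for every context $W$,
\[
P\big(\hat c(I)\ne C(I)\text{ and $W$ is $(\kappa,\gamma)$-ambiguous}\big)\le\frac{500\,(\sqrt\rho+\gamma)}{\kappa\,\theta\,\Delta^2}.
\]
The implied constants are universal.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. Choosing $\sqrt\rho=\varepsilon\kappa\theta\Delta^2/500$ gives error $\varepsilon+500\gamma/(\kappa\theta\Delta^2)$ with $N_0=O(\varepsilon^{-4}\kappa^{-4}\theta^{-2}\Delta^{-6})$. The number of pixels and the complexity of the spurious correlates do not appear. Neither algorithm estimates $P(T\mid I)$.

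\section{DISCUSSION}
Causal feature learning treats the construction of macro-variables as a task added to the usual problem of confounding. Our results show that it can also help to solve that problem. A discrete aggregate of many micro-variables has a boundary that hidden variables, seen through noise, can imitate only at exceptional noise levels.

The results have limits. They say nothing about contexts in which the cause is already settled, and they do not cover noiseless images such as the grating model of \citet{Chalupka2015}. Experiments remain necessary in general in those cases. The guarantees are statistical: we have not optimized the constants, and we make no claim about running time. Finally, when the confounder interacts with the cause, we identify a binary causal partition but not its two interventional probabilities. These can be measured with one experiment per causal class. We do not know whether observation determines them too, or whether many-valued causes can be identified without additivity.

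\section{APPENDIX: PROOF OF THE CAUSAL EDGE THEOREM}\label{app:edge}
The images $I$ and $I'$ are independent and identically distributed given $O$. They are therefore exchangeable, and
\begin{equation}\label{eq:var}
\E(Df)^2=2\,\E\Var(f(I)\mid O)
\end{equation}
for every $f$. We prove three lemmas and then combine them.

\begin{lemma}[Spurious Correlates Are Stable]\label{lem:stable}
Let $b=b(H)$ take values in an interval of length one, and let $g(I)=\E[b\mid I]$. Then $\int_0^{1/2}\E(Dg)^2\,d\eta\le\rho/2$.
\end{lemma}

\begin{proof}
Write $1-2\eta=e^{-s}$ and $1-\rho=e^{-r}$, so that $r\le2\rho$. Let $V(s)\in[0,1/4]$ be the variance of $\E[b\mid I]$ at noise parameter $s$. Filling the masked pixels of $O$ with fair coins produces an image with noise parameter $s+r$. Hence $\Var(\E[b\mid O])\ge V(s+r)$. Since $\E[g(I)\mid O]=\E[b\mid O]$, Eq.~\eqref{eq:var} gives
\[
0\le\E(Dg)^2\le2\big(V(s)-V(s+r)\big).
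\]
As $d\eta/ds\le1/2$, the integral in the lemma is at most
\[
\int_0^\infty\big(V(s)-V(s+r)\big)\,ds\le\int_0^rV(s)\,ds\le r/4\le\rho/2.\qedhere
\]
\end{proof}

\begin{lemma}[The Score Detects Edges]\label{lem:score}
For every binary feature $c$,
\[
J(C)-J(c)\ \ge\ \frac\Delta4\,\E(DC-Dc)^2-\frac R\Delta .
\]
\end{lemma}

\begin{proof}
Write $p=DC$ and $q=Dc$. Both lie in $\{-1,0,1\}$. Given $I$, the behavior $T$ is independent of $I'$. With exchangeability, this gives $\E[2Tq]=\E[2\,o(I)\,q]=\E[Do\cdot q]$. Thus $J(c)=\E[Do\cdot q-\frac\Delta2q^2]$. Next, $Do=\lambda p+\xi$, where
\[
\lambda=g_1(I')-g_0(I')\ge\Delta,\qquad \xi=g_{C(I)}(I)-g_{C(I)}(I'),\qquad \E\xi^2\le R .
\]
Because $p(p-q)\ge0$,
\begin{align*}
J(C)-J(c)&\ge\E\Big[\Delta p(p-q)-\tfrac\Delta2(p^2-q^2)+\xi(p-q)\Big]\\
&=\E\Big[\tfrac\Delta2(p-q)^2+\xi(p-q)\Big].
\end{align*}
Finally, $\xi(p-q)\ge-\frac\Delta4(p-q)^2-\xi^2/\Delta$.
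\end{proof}

The third lemma is a relative of the junta theorems of \citet{Bourgain2002} and \citet{Eldan2022}. We need a version that allows unequal biases and is linear in the noise sensitivity, so that it can be averaged over contexts. Its proof uses semigroup interpolation, as in \citet{Cordero2012}, and the hybrid argument of \citet{ODonnell2005}.

We use one published inequality. Let $\mu$ be a product measure on a discrete cube in which each coordinate takes each value with probability at least $\eta$. Let $Q_a$ be the self-adjoint averaging operator that redraws each coordinate with probability $a=1-e^{-t}$. A two-point space with smaller mass $p$ has log-Sobolev constant $(1-2p)/\log\frac{1-p}{p}\ge p$, read as $1/2$ at $p=1/2$. Consequently $\|Q_ah\|_2\le\|h\|_{1+e^{-4\eta t}}$ for all $h$ \citep{Diaconis1996}. Now $1/(1+e^{-4\eta t})=\frac12+\frac12\tanh(2\eta t)$, and $\tanh(2\eta t)\ge2\eta\tanh t\ge2\eta a$. So every event $B$ satisfies
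\begin{equation}\label{eq:hyper}
\|Q_a1_B\|_2\le\mu(B)^{1/2+\eta a}.
\end{equation}

\begin{lemma}[Stable Sets and Macro-variables]\label{lem:cov}
Let $x\sim\mu$, and let $\tilde x$ be obtained by redrawing each coordinate with probability $\rho$. Let $F$ and $C$ be $\{0,1\}$-valued, and put $K=\E(F(x)-F(\tilde x))^2/\rho$. If $C$ has granularity at most $\gamma$, then
\[
|\Cov(F,C)|\le25K(\sqrt\rho+\gamma).
\]
\end{lemma}

\begin{proof}
Let $\sigma_j^2=\Var(x_j)$. Let $\partial_jh$ be the value of $h$ with $x_j=1$ minus its value with $x_j=0$, and put $|\nabla h|^2=\sum_j\sigma_j^2(\partial_jh)^2$. In the orthonormal basis $\chi_U=\prod_{j\in U}(x_j-\E x_j)/\sigma_j$ we have
\[
Q_a\chi_U=(1-a)^{|U|}\chi_U,\qquad \sigma_j\partial_jh=\sum_{U\ni j}\hat h(U)\chi_{U\setminus j}.
\]

\emph{Step 1: smoothing and clipping.} Let $G=Q_\rho F$. We have
\[
K\rho=2\sum_U\big(1-(1-\rho)^{|U|}\big)\hat F(U)^2 .
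\]
Both $(1-(1-\rho)^k)^2$ and $\rho k(1-\rho)^{2k}$ are at most $1-(1-\rho)^k$. Therefore
\[
\E(F-G)^2\le K\rho/2,\qquad \E|\nabla G|^2\le K/2 .
\]
Let $u$ be $3G-1$ clipped to $[0,1]$. Define the events
\[
M=\{1/6<G<5/6\},\qquad B_j=\{|\partial_jG|>1/6\}.
\]
Then $|\partial_ju|\le\min\{1,3|\partial_jG|\}$, and $\partial_ju=0$ outside $M\cup B_j$. Also $u=F$ wherever $|F-G|\le1/3$. Markov's inequality gives $\mu(M)\le18K\rho$. By Markov's inequality again and by Cauchy--Schwarz,
\begin{equation}\label{eq:three}
\E|F-u|\le\tfrac92K\rho,\qquad \sum_j\sigma_j^2\mu(B_j)\le18K,\qquad \E\big[1_M|\nabla u|\big]\le9K\sqrt\rho .
\end{equation}

\emph{Step 2: a covariance bound on subcubes.} Let $\Lambda$ be a subcube, obtained by fixing some coordinates. A subscript $\Lambda$ denotes conditioning on it. In this step $Q_a$ acts on the free coordinates, and sums run over them. Let $v$ take values in $[0,1]$. Since $\int_0^1k(1-a)^{k-1}da=1$ for $k\ge1$, expansion in the basis gives
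\begin{equation}\label{eq:identity}
\Cov_\Lambda(u,v)=\int_0^1\sum_j\sigma_j^2\,\E_\Lambda\big[\partial_ju\cdot Q_a\partial_jv\big]\,da .
\end{equation}
Fix $x$, and let $y$ be its version redrawn at rate $a$. The $y_j$ are independent with $\Var(y_j)\ge a\sigma_j^2$, and $\Cov(v(y),y_j)=\Var(y_j)\,Q_a\partial_jv(x)$. Bessel's inequality and $\Var(v(y))\le1/4$ give
\[
\sum_j\sigma_j^2\big(Q_a\partial_jv(x)\big)^2\le\frac1{4a}.
\]
Insert $|\partial_ju|\le1_M|\partial_ju|+1_{B_j}$ into Eq.~\eqref{eq:identity}, and apply Cauchy--Schwarz in $j$ to the first part. As $\int_0^1da/(2\sqrt a)=1$, we obtain
\begin{equation}\label{eq:star}
|\Cov_\Lambda(u,v)|\le\E_\Lambda\big[1_M|\nabla u|\big]+\sum_j\sigma_j^2\int_0^1\E_\Lambda\big[1_{B_j}\,Q_a|\partial_jv|\big]\,da .
\end{equation}

\emph{Step 3: the bound in terms of $\delta^*$.} Take $\Lambda$ to be the whole cube and $v=C$. By definition, $\int_0^1Q_a|\partial_jC|(x)\,da\le\delta^*$ for all $x$ and $j$. Eqs.~\eqref{eq:three} and~\eqref{eq:star} give
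\[
|\Cov(F,C)|\le\tfrac92K\rho+9K\sqrt\rho+18K\delta^*\le25K(\sqrt\rho+\delta^*).
\]

\emph{Step 4: the bound in terms of $\delta$.} We may assume $0<\delta<1$. Put $\ell=1/(\eta\log(1/\delta))$. Reveal the coordinates of $x$ one at a time by the following rule. While some unrevealed $j$ has conditional probability of $B_j$ greater than $\sqrt\delta$, reveal the smallest such $j$. Let $\Lambda$ be the random subcube at which this stops. Then $\mu(B_j)\ge\sqrt\delta\,P(j\text{ is revealed})$, so
\begin{equation}\label{eq:reveal}
\sum_j\sigma_j^2\,P(j\text{ is revealed})\le18K/\sqrt\delta .
\end{equation}
We bound the two terms of
\[
\Cov(F,C)=\E\Cov_\Lambda(F,C)+\Cov(\E_\Lambda F,\E_\Lambda C).
\]

Every free coordinate of $\Lambda$ has $\mu_\Lambda(B_j)\le\sqrt\delta$, and also $\mu_\Lambda(B_j)\le36\,\E_\Lambda(\partial_jG)^2$. Self-adjointness, Cauchy--Schwarz and Eq.~\eqref{eq:hyper} on $\Lambda$ give
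\[
\E_\Lambda\big[1_{B_j}Q_a|\partial_ju|\big]\le\mu_\Lambda(B_j)^{1/2+\eta a}\cdot3\sqrt{\E_\Lambda(\partial_jG)^2}\le18\,\delta^{\eta a/2}\,\E_\Lambda(\partial_jG)^2 .
\]
Use Eq.~\eqref{eq:star} with $v=u$, note that $\int_0^1\delta^{\eta a/2}da\le2\ell$, and average over $\Lambda$. The result is $\E\Var_\Lambda(u)\le9K\sqrt\rho+18K\ell$. Since $F$ and $C$ are Boolean,
\[
|\Cov_\Lambda(F,C)|\le\tfrac12\E_\Lambda|F-\E_\Lambda F|=\Var_\Lambda(F)\le\Var_\Lambda(u)+2\,\E_\Lambda|F-u| .
\]
So the first term is at most $18K\sqrt\rho+18K\ell$ in absolute value.

For the second term, let $j_1,\dots,j_s$ be the revealed coordinates, and let $y\sim\mu$ be independent of $x$. For $0\le k\le s$, let $z^k$ agree with $x$ on $j_{k+1},\dots,j_s$ and with $y$ elsewhere. Given $\Lambda$, the point $z^0$ has law $\mu_\Lambda$, and $z^s=y$ has law $\mu$. Hence
\[
\E|\E_\Lambda C-\E C|\le\E\sum_{k=1}^s|C(z^{k-1})-C(z^k)| .
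\]
Condition on the first $k-1$ revealed values. They determine whether $s\ge k$ and, if so, the index $j_k$. Each coordinate of $z^{k-1}$ is then a fresh draw at the moment it is read, so $z^{k-1}\sim\mu$. The point $z^k$ differs from it by an independent redrawing of coordinate $j_k$. This changes $C$ with probability at most $2\sigma_{j_k}^2\delta$. By Eq.~\eqref{eq:reveal},
\[
|\Cov(\E_\Lambda F,\E_\Lambda C)|\le\tfrac12\E|\E_\Lambda C-\E C|\le18K\sqrt\delta\le7K\ell ,
\]
where we used $\sqrt\delta\log(1/\delta)\le2/e$ and $\eta\le1/2$. Thus $|\Cov(F,C)|\le25K(\sqrt\rho+\ell)$. Together with Step~3, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Lemma~\ref{lem:stable}, applied to $\alpha_0$ and $\alpha_1$, gives $\int_0^{1/2}R\,d\eta\le\rho$. By Markov's inequality the exceptional set has measure at most $\theta$.

Let $\tilde I$ be obtained by redrawing the pixels in $S$ from their distribution given $W$. For any function $f$ put $K_f(W)=\E[(f(I)-f(\tilde I))^2\mid W]/\rho$. Conditioning on more cannot increase the expected variance, so
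\begin{equation}\label{eq:compare}
\rho\,\E K_f(W)=2\,\E\Var(f(I)\mid O,W)\le\E(Df)^2 .
\end{equation}

Now let $c$ be any binary feature and $f=C-c$. Write $f=F_+-F_-$, where $F_+=1\{C=1,c=0\}$ and $F_-=1\{C=0,c=1\}$. The increments of $F_+$ and $-F_-$ never have opposite signs, so $K_{F_+}+K_{F_-}\le K_f$. Given an ambiguous value of $W$,
\begin{align*}
\Cov(F_+,C\mid W)&=\E[F_+\mid W]\,P(C=0\mid W)\ge\kappa\,\E[F_+\mid W],\\
-\Cov(F_-,C\mid W)&=\E[F_-\mid W]\,P(C=1\mid W)\ge\kappa\,\E[F_-\mid W].
\end{align*}
Lemma~\ref{lem:cov} therefore gives $\kappa\,P(c\ne C\mid W)\le25(\sqrt\rho+\gamma)K_f(W)$. Average over the ambiguous values, then apply Eq.~\eqref{eq:compare} and Lemma~\ref{lem:score}:
\begin{equation}\label{eq:master}
P(c\ne C,\ W\text{ ambiguous})\le\frac{100(\sqrt\rho+\gamma)}{\kappa\Delta^2}\cdot\frac{R+\Delta\,(J(C)-J(c))}{\rho}.
\end{equation}
The theorem follows from $R\le\rho/\theta$ and $J(c)\ge J(C)$.
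\end{proof}

\section{APPENDIX: COUNTER-EXAMPLES}\label{app:examples}
\begin{proof}[Proof of Theorem~\ref{thm:limits}]
The image has two blocks of $m$ pixels, with $m$ odd. Let $Z_1$ and $Z_2$ be their majorities. The two models of each pair have the same distribution of scenes. The first has cause $C$ and $\alpha_k=(3+k)/8$, so it is unconfounded and has $R=0$. The second has cause $C'$. Except in the third construction, it has $\alpha_k'=(3+k+b)/8$ for a hidden $b\in[-2,2]$. The total variation distance between the two observational distributions is then
\[
\tfrac18\,\E\big|C(I)-C'(I)-\E[b\mid I]\big| .
\]

\emph{Without (a).} Let $m=1$, let $X$ be uniform, and let $W$ be constant. Take $C=I_1$, $C'=I_2$ and $b=(X_1-X_2)/(1-2\eta)$. Then $\E[b\mid I]=I_1-I_2$, so the distance is zero. The second model has $R=\rho/32$.

In the remaining constructions $m\to\infty$.

\emph{Without (b).} Let the two blocks of the scene be constant, with independent fair colors $Y_1$ and $Y_2$, and let $W=X$. Take $C=Z_1$, $C'=Z_2$ and $b=Y_1-Y_2$. With probability tending to one, $Z_k=Y_k$, and the colors can also be read from $O$. So the distance and $R$ both tend to zero.

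\emph{Without (c).} Let the first block of the scene have constant color $Y$, with $P(Y=1)=1/3$. Let the second block be uniform, and let $W=Y$. Take $C=Z_2$, $C'=Z_1\oplus Z_2$ and $\alpha_k'=(3+(k\oplus Y))/8$. The two models give $T$ the same probability whenever $Z_1=Y$. As before, the distance and $R$ tend to zero. Both causes are balanced given $W$ and have granularity $O(m^{-1/2})$.

\emph{Without (d).} We use a random code near capacity \citep[see][]{Polyanskiy2010}. Let $r=\lfloor\eta m\rfloor$, and let $v_k$ be the size of a Hamming ball of radius $k$ in $\{0,1\}^m$. Draw $\lceil2^m/(mv_r)\rceil$ independent uniform codewords, and give each an independent fair sign. The context $W$ is a uniformly chosen index. The first block of the scene is the corresponding codeword, and $b$ is its sign. The second block is uniform.

If exactly one codeword lies within distance $r$ of the first block of $I$, let $V$ be its sign. Otherwise let $V=0$. Set $(C,C')$ equal to $(1,0)$, $(0,1)$ or $(Z_2,Z_2)$ according as $V$ is $1$, $-1$ or $0$. Then $C-C'=V$.

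We first average over the code. Let $A$ be the number of flipped pixels in the first block. Then $P(A\le r)\to1/2$ and $P(A\in\{r,r+1\})\to0$. Since $v_{r+1}=O(v_r)$, the probability that some other codeword lies within distance $r+1$ is $O(1/m)$. Outside that event, $V=b\cdot1\{A\le r\}$, and no pixel of the first block is pivotal unless $A\in\{r,r+1\}$. Pixels of the second block are pivotal with probability $O(m^{-1/2})$. So, for all but a vanishing fraction of contexts, both causes have $\delta\to0$ and take each value with probability at least $1/4-o(1)$. Moreover, $\E V^2\to1/2$ and $\E[Vb]\to1/2$.

Let $\pi$ be the posterior distribution of $W$ given $I$. Averaging over the signs,
\[
\E(\E[b\mid I])^2=\E\sum_w\pi(w)^2=\E\,\pi(W).
\]
The event $r+m^{1/4}\le A\le m/3$ has probability tending to $1/2$. On it, $v_A/(mv_r)\to\infty$, because binomial coefficients grow geometrically below $m/3$. The number of other codewords within distance $A$ is then binomial with mean tending to infinity. Each of them is at least as likely as the true codeword, so $\pi(W)\to0$ in probability on this event. Hence $\E\,\pi(W)\le1/2+o(1)$, and
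\[
\E\big(V-\E[b\mid I]\big)^2=\E V^2-2\,\E[Vb]+\E\,\pi(W)\to0 .
\]
By Markov's inequality, some fixed sequence of codes makes both this error and the probability of another nearby codeword tend to zero. For that sequence the distance tends to zero, while $P(C\ne C')\to1/2$.
\end{proof}

\section{APPENDIX: PROOF OF THE EFFECT IDENTIFICATION THEOREM}\label{app:effect}
\begin{proof}
Here $o=\psi+g$ with $g(I)=\E[b\mid I]$. By Lemma~\ref{lem:stable}, $\E(Dg)^2\le\rho/(2\theta)$ outside a set of noise levels of measure $\theta$. The feasible functions form a compact set that contains $\psi$, so $\hat\psi$ exists and $\E(Do-D\hat\psi)^2\le\E(Dg)^2$. Put $f=\psi-\hat\psi$. The triangle inequality gives $\E(Df)^2\le2\rho/\theta$, so $\E K_f(W)\le2/\theta$ by Eq.~\eqref{eq:compare}.

The function $f$ takes at most $L^2$ values. Write $f=\min f+\sum_ks_kF_k$, where the $s_k>0$ are the gaps between consecutive values and the $F_k$ are the indicators of the corresponding superlevel sets. These sets are nested, so $\sum_ks_k^2K_{F_k}\le K_f$.

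Let $\psi_1<\dots<\psi_L$ be the values of $\psi$, and let $C_l=1\{\psi=\psi_l\}$. Condition on an ambiguous value of $W$. Each $C_l$ has granularity at most $\gamma$. Apply Lemma~\ref{lem:cov}, the bound $|\Cov|\le|\Cov|^{1/2}$, and Cauchy--Schwarz. The Wasserstein-1 distance between the law of $f$ given $C_l=1$ and the law of $f$ is then
\[
\sum_k\frac{s_k\,|\Cov(F_k,C_l)|}{P(C_l=1)}\ \le\ \frac L\kappa\sqrt{25K_f(W)(\sqrt\rho+\gamma)}\ =:\ \omega(W).
\]
Let $h_l(y)$ be the distance from $\psi_l-y$ to the range of $\hat\psi$. This function is 1-Lipschitz, and $h_l(f)=0$ wherever $C_l=1$. Hence $\E[h_l(f)\mid W]\le\omega(W)$.

Let $y_0=\psi_L-\max\hat\psi$. Suppose that $h_l(y)<\Delta/2$ for all $l$. Then the $L$ points $\psi_l-y$ have distinct nearest points in the range of $\hat\psi$, in the same order. That range has at most $L$ elements, so $h_L(y)=|y-y_0|$. It follows that for all $y\in[-1,1]$,
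\[
\sum_lh_l(y)\ge\min\{\Delta/2,\,|y-y_0|\}\ge\tfrac\Delta4\,|y-y_0| .
\]
Therefore $\E|f-y_0|\le4L\,\E\,\omega(W)/\Delta$. Since $\E f=0$, we also have $|y_0|\le\E|f-y_0|$. By Jensen's inequality,
\[
\E|f|\le\frac{8L^2}{\kappa\Delta}\sqrt{\frac{50(\sqrt\rho+\gamma)}{\theta}},
\]
and $8\sqrt{50}<60$.
\end{proof}

\section{APPENDIX: PROOF OF THE LEARNING THEOREM}\label{app:learn}
\begin{proof}
\emph{Part 1.} The functions $Tc(I)$, $Tc(I')$ and $|Dc|$, for $c\in\mathcal C$, form classes of VC dimension $O(d)$. By uniform convergence, with probability $1-\beta$ all empirical scores are within $\rho/(2\theta\Delta)$ of their expectations. Then $J(C)-J(\hat c)\le\rho/(\theta\Delta)$, and Eq.~\eqref{eq:master} gives the claim with constant $200$.

\emph{Part 2.} Lemma~\ref{lem:score} and Eq.~\eqref{eq:master} hold unchanged under fluctuating noise. We first bound $R$. Let $\bar I$ be the masked image filled with fair coins. Its noise level is $\eta+\rho(1/2-\eta)$, whose distribution is within total variation distance $\rho/(2\theta)$ of that of $\eta$. The same bound therefore holds between the laws of $(H,\bar I)$ and $(H,I)$. Hence
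\begin{align*}
\E\Var(g_k(I)\mid O)&=\E(\alpha_k-\E[\alpha_k\mid O])^2-\E(\alpha_k-g_k(I))^2\\
&\le\E(\alpha_k-g_k(\bar I))^2-\E(\alpha_k-g_k(I))^2\le\frac\rho{2\theta}.
\end{align*}
By Eq.~\eqref{eq:var}, every model has $R\le2\rho/\theta$.

We now use tests between convex sets of distributions, following \citet{LeCam1973}. Let $\varepsilon_0$ be the error bound in the theorem. For $c\in\mathcal C$, let $\mathcal M_c$ be the set of distributions of $(I,T)$ generated by models with cause $c$. Let $\mathcal N_{c,c'}\subset\mathcal M_c$ consist of those for which some context satisfies
\[
P(c\ne c',\ W\text{ ambiguous for }c)>\varepsilon_0 .
\]
Both sets are convex, because the index of a mixture component can be added to $H$ and to $W$.

Take $P\in\mathcal N_{c,c'}$ and $P'\in\mathcal M_{c'}$. Eq.~\eqref{eq:master} and Lemma~\ref{lem:score} give, respectively,
\[
J_P(c)-J_P(c')\ge\frac{3\rho}{\theta\Delta},\qquad J_{P'}(c)-J_{P'}(c')\le\frac{2\rho}{\theta\Delta}.
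\]
Let $\tau$ be the total variation distance between $P$ and $P'$. Their inpainting kernels differ by at most $2\tau$ on average over $O\sim P$. So the two laws of $(I,T,I')$ differ by at most $3\tau$. The integrand of $J(c)-J(c')$ lies in $[-4,4]$. It follows that $\tau\ge\tau_0:=\rho/(24\theta\Delta)$.

Apply the minimax theorem to the closures of the two convex sets. Whenever $\mathcal N_{c,c'}$ is nonempty, it yields a function $\phi_{c,c'}(I,T)\in[0,1]$ with
\[
\inf_{\mathcal N_{c,c'}}\E\,\phi_{c,c'}\ \ge\ \sup_{\mathcal M_{c'}}\E\,\phi_{c,c'}+\tau_0 .
\]
These functions do not depend on the unknown model. The algorithm rejects $c'$ if, for some $c$, the sample mean of $\phi_{c,c'}$ exceeds $\sup_{\mathcal M_{c'}}\E\,\phi_{c,c'}+\tau_0/2$. It returns any feature that is not rejected.

By Hoeffding's inequality, $O(\tau_0^{-2}\log(|\mathcal C|/\beta))$ observations bring all these sample means within $\tau_0/3$ of their expectations, with probability $1-\beta$. On that event $C$ is not rejected, because the true distribution lies in $\mathcal M_C$. Every $c'$ whose error exceeds $\varepsilon_0$ is rejected, because the true distribution lies in $\mathcal N_{C,c'}$.
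\end{proof}

\end{document}
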